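# AGREEMENT OF TWO TAIL INDEX ESTIMATORS AND THE CRITICAL RATIO $e^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an i.i.d. sample with a regularly varying tail, let the sample fraction grow until Hill's estimator and a second estimator at the same threshold differ by a large fixed multiple of the iterated logarithm bound. Among kernels of bounded variation, we determine those for which this rule attains the oracle rate almost surely for every such distribution. The modified Pickands' estimator with ratio $d$ has this property if and only if $d>e^2$. On the Hall–Welsh class of order $\alpha$, the worst-case rate loses exactly a factor $\log n$ when $d=e^2$. When $d<e^2$, there is an explicit $\omega(d)$ such that the worst-case exponent is $(\alpha-\omega(d))/(2\alpha+1)$ for $\alpha\ge\omega(d)$, and the rule can be inconsistent for $\alpha<\omega(d)$.

**Keywords** Tail index, Modified Pickands' estimator, Choice of the sample fraction, Strong convergence, Renewal equation

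**MR Subject Classification** 62G32, 62G30, 60F15

## §1. Introduction

Let $X_1,X_2,\dots$ be independent with a common distribution function $F$ such that

$$1-F\in RV_{-1/\gamma},\qquad \gamma>0. \tag{1.1}$$

Replacing $X_i$ by $\max(X_i,1)$, we assume $X_i\ge1$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample, and let $Z_i=i(\log X_{n-i+1,n}-\log X_{n-i,n})$. For real $0<u<n$ put

$$\widehat H_n(u)=\frac1u\sum_{i\le u}Z_i,\qquad \widehat G_n(u)=\frac1u\sum_{i\le u}K(i/u)Z_i .$$

Throughout, a *kernel* $K$ is a left-continuous function of bounded variation on $(0,1]$ with $\int_0^1K=1$ and $K\not\equiv1$. At integers $u$, $\widehat H_n$ is Hill's estimator [11], and $\widehat G_n$ is a kernel estimator of the type introduced in [4]. For $d>1$, the kernel $K_d(t)=(t\log d)^{-1}1_{(1/d,1]}(t)$ gives the modified Pickands' estimator

$$\widehat P_{n,d}(u)=\frac{\log X_{n-[u/d],n}-\log X_{n-[u],n}}{\log d}.$$

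Pan [13] studied its strong convergence and mean squared error under a second order condition, and asked whether it or Hill's estimator is closer to $\gamma$. We consider the comparison that can be made from the data: *if the two estimators are close to each other, are they close to $\gamma$?*

To make this precise, put $\ell_n=\log\log n$ and $\sigma_n(u)=(\ell_n/u)^{1/2}$. Fix any $\lambda\ge\lambda_0(K)$, where $\lambda_0(K)$ is the constant defined after Lemma 2.3, and let $k_0=\lambda^2\ell_n$. Let $\widehat k_n$ be the largest integer $k\le n/3$ such that

$$|\widehat H_n(u)-\widehat G_n(u)|\le\lambda\widehat H_n(k_0)\,\sigma_n(u)\quad\text{for all real }u\in[k_0,k]. \tag{1.2}$$

The resulting estimator is $\widehat\gamma_n=\widehat H_n(\widehat k_n)$.

Let $U(t)=\inf\{x:1/(1-F(x))\ge t\}$ and $q(s)=\log U(e^s)$. The population version of $\widehat H_n(ne^{-s})$ is

$$H(s)=\int_0^\infty e^{-x}\{q(s+x)-q(s)\}\,dx,\qquad s>0. \tag{1.3}$$

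Under (1.1) it is bounded and tends to $\gamma$. The *oracle rate* is the best balance between fluctuation and bias,

$$\rho_n=\inf_{0<u<n}\Big\{\gamma\sigma_n(u)+\sup_{s\ge\log(n/u)}|H(s)-\gamma|\Big\},$$

and it tends to zero. We call $K$ *reliable* if $\widehat\gamma_n-\gamma=O(\rho_n)$ a.s. for every $F$ satisfying (1.1).

For $\alpha>0$, let $\mathcal H_\alpha$ be the class of distributions with $U(t)=Ct^\gamma(1+O(t^{-\alpha}))$ for some $C,\gamma>0$. This is a quantile form of the class of Hall and Welsh [10]. On it $\rho_n=O((\ell_n/n)^{\alpha/(2\alpha+1)})$, which is the optimal adaptive rate of Carpentier and Kim [2].

Two kinds of rule for the sample fraction are close to (1.2). Rules of Lepski's type compare Hill's estimator with itself at all pairs of thresholds in some range. See Drees and Kaufmann [7], Boucheron and Thomas [1], and Lederer, Sabourin and Taheri [12], whose oracle bounds hold with high probability under (1.1) alone. Other rules use the difference of two estimators at one threshold, as do the diagnostic of Guillou and Hall [9] and the bootstrap of Danielsson et al. [6]. These are analysed under a second order condition, which makes the difference of the biases proportional to each bias. To our knowledge, it has not been determined when such a difference controls the error without that condition.

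After some lemmas (Section 2), we give a necessary and sufficient condition for reliability (Section 3). We then find the exact worst-case exponent on $\mathcal H_\alpha$ for a large class of unreliable kernels (Section 4). Finally we prove that $K_d$ is reliable exactly when $d>e^2$, and we compute the loss for every other $d$ (Section 5).

## §2. Lemmas and Notation

We may take $\log X_i=q(e_i)$, where the $e_i$ are independent standard exponential variables. Since $q(s)+H(s)=e^s\int_s^\infty e^{-v}q(v)dv$ has derivative $H$ almost everywhere,

$$q(s')-q(s)=\int_s^{s'}H(v)\,dv+H(s)-H(s'). \tag{2.1}$$

This inversion is classical; see Segers [14] for Tauberian theorems on the bias of Hill's estimator. By (1.3) and (2.1), $F\in\mathcal H_\alpha$ if and only if $H(s)-\gamma=O(e^{-\alpha s})$.

All our examples are built as follows. Let $B$ be Lipschitz on $[0,\infty)$, with $|B|+|B'|\le1/2$ and $B(\infty)=0$, and put

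$$q(s)=\int_0^s(1+B-B')(v)\,dv. \tag{2.2}$$

Then $1/2\le q'\le3/2$, the law of $\exp q(e_1)$ satisfies (1.1) with $\gamma=1$, and $H=1+B$.

Write $K(t)=\kappa([t,1])$, where $\kappa$ is a finite signed measure on $(0,1]$. Let $\pi$ be the image of $a\,\kappa(da)$ under $a\mapsto-\log a$, and set

$$\tau=\delta_0-\pi,\qquad Tf(s)=\int_{[0,\infty)}f(s+x)\,\tau(dx),\qquad N=\int e^x|\tau|(dx)<\infty .$$

The measure $\tau$ is nonzero, has total mass zero, and has $\tau(\{0\})=1-K(1)$. Its Laplace transform is

$$\Psi(z)=\int e^{-zx}\tau(dx)=1-(1+z)\int_0^1t^zK(t)\,dt,\qquad \operatorname{Re}z>-1 .$$

From $\widehat G_n(u)=\int\widehat H_n(au)\,a\,\kappa(da)$ we see that $\widehat D_n=\widehat H_n-\widehat G_n$ satisfies

$$\widehat D_n(ne^{-s})=T\big[\widehat H_n(ne^{-\,\cdot})\big](s). \tag{2.3}$$

We shall also use the following bound. If $|f|\le c$ on $[s,\infty)$ and $f(v)=0$ for $s\le v<s^*$, then

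$$|Tf(s)|\le Nc\min(1,e^{s-s^*})\le Nc\,e^{(s-s^*)/2}. \tag{2.4}$$

**Lemma 2.1.** *If $K(1)\ne1$, there is a unique locally finite signed measure $R$ on $[0,\infty)$ with $R*\tau=\delta_0$. Put*

$$r(x)=\sup_{0\le y\le x}|R|([y,y+1)).$$

(1) *Let $s<s^*$, and let $f$ be bounded and Borel on $[s,\infty)$ and zero on $[s^*,\infty)$. If $|Tf(v)|\le\varepsilon e^{(v-s^*)/2}$ on $[s,s^*)$, then $|f(s)|\le5\varepsilon\, r(s^*-s)$.*

(2) *If $g$ is smooth with compact support, then $f(v)=\int g(v+x)R(dx)$ is smooth, vanishes to the right of the support of $g$, and satisfies $Tf=g$.*

**Proof.** Write $\tau=(1-K(1))(\delta_0-\nu)$, where $\nu(\{0\})=0$. For large $a$ we have $\int e^{-ax}|\nu|(dx)<1$, so the series $\sum_j\nu^{*j}$ converges on bounded sets and yields $R$. Uniqueness follows from associativity of convolution. Fubini's theorem gives (2), and also

$$f(s)=\int_{[0,s^*-s)}Tf(s+y)R(dy).$$

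Splitting this integral into unit intervals proves (1), since $e^{1/2}/(1-e^{-1/2})<5$. ∎

The next lemma is the Wiener–Pitt theorem for the half-line (see [8, Chapter 4]).

**Lemma 2.2.** *Let $\nu$ be a finite complex measure on $[0,\infty)$ with no singular continuous part. If its Laplace transform is bounded away from zero on $\operatorname{Re}z\ge0$, then $\nu$ has a convolution inverse which is a finite measure on $[0,\infty)$.*

**Lemma 2.3.** *There is a constant $A\ge2N+2$, depending only on $K$, with the following property. Assume (1.1). Let $q_0$ have Lipschitz constant $\Lambda$ on $(0,\infty)$, let $H_0$ be obtained from $q_0$ by (1.3), and put $\Delta(s)=\sup_{v\ge s}|H(v)-H_0(v)|$. Almost surely, for all large $n$ and all $u=ne^{-s}\in[100\ell_n,n/3]$,*

$$\sup_{0<v\le u}\frac vu\Big|\widehat H_n(v)-H_0\Big(\log\frac nv\Big)\Big|\le A\{\Lambda\sigma_n(u)+\Delta(s-1)\}, \tag{2.5}$$

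$$|\widehat D_n(u)-TH_0(s)|\le A\{\Lambda\sigma_n(u)+\Delta(s-1)\}. \tag{2.6}$$

**Proof.** Here $C$ denotes absolute constants, and bounds hold a.s. for large $n$. Csörgő and Révész [3, Theorem 2] proved that the uniform empirical quantile function $Q_n$ satisfies

$$\limsup_{n\to\infty}\ \sup_{25\ell_n/n\le y\le1-25\ell_n/n}\frac{\sqrt n\,|Q_n(y)-y|}{\sqrt{y(1-y)\ell_n}}\le4\quad\text{a.s.}$$

Put $u_0=100\ell_n$, $E_n(v)=e_{n-[v],n}$ and $\zeta(v)=E_n(v)-\log(n/v)$. Applying this result to the variables $\exp(-e_i)$ gives

$$|\zeta(v)|\le10\sigma_n(v)\le1,\qquad u_0\le v\le n/3 .$$

For $2^j\le n<2^{j+1}$, let $a_j=\log(2^j/(600\log j))$ and $W_j=\sum_{i\le2^{j+1}}(e_i-a_j)_+$. When $v\le u_0$, both $E_n(v)$ and $\log(n/v)$ are at least $\log(n/u_0)-1\ge a_j$. Hence

$$\int_0^{u_0}|\zeta|\le W_j+\int_0^{u_0}\Big(\log\frac nv-a_j\Big)dv\le W_j+C\ell_n .$$

Now $\mathbb E\exp(W_j/2)=(1+e^{-a_j})^{2^{j+1}}\le j^{1200}$. By Markov's inequality and the Borel–Cantelli lemma, $W_j\le2404\log j$ eventually. Therefore

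$$J(u):=\int_0^u|\zeta|+u|\zeta(u)|\le Cu\,\sigma_n(u),\qquad u_0\le u\le n/3 .$$

We have

$$u\widehat H_n(u)=\int_0^u\{q(E_n(v))-q(E_n(u))\}dv,\qquad uH_0(s)=\int_0^u\{q_0(\log(n/v))-q_0(s)\}dv .$$

The identity (2.1) also holds for $q_0,H_0$. Thus $h=q-q_0$ satisfies $|h(y')-h(y)|\le(2+y'-y)\Delta(y)$ for $y'\ge y$. It follows that

$$u|\widehat H_n(u)-H_0(s)|\le\Lambda J(u)+(3u+J(u))\Delta(s-1)\le Cu\{\Lambda\sigma_n(u)+\Delta(s-1)\}.$$

The last expression is nondecreasing in $u$, which gives (2.5) for $u_0\le v\le u$ with an absolute constant. For $v<u_0$, use $0\le v\widehat H_n(v)\le u_0\widehat H_n(u_0)$, together with $|H_0|\le\Lambda$ and $u_0\le10u\sigma_n(u)$. By (2.3), (2.6) follows with the constant multiplied by $N$. ∎

We set $\lambda_0(K)=8A$, making no attempt to optimize it. Taking $q_0(s)=\gamma s$ in (2.5) shows that $\gamma/2\le\widehat H_n(k_0)\le2\gamma$ eventually. So, a.s. for large $n$,

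$$4A\gamma\le\lambda\widehat H_n(k_0)\le2\lambda\gamma . \tag{2.7}$$

The last lemma is a gliding hump construction. A *block* $(f,t,s,\varepsilon)$ consists of numbers $0<t<s$ and $\varepsilon>0$ and a Lipschitz function $f$ on $\mathbb R$ such that $f$ is a positive constant on $(-\infty,t]$, vanishes on $[s,\infty)$, and satisfies

$$|Tf(v)|\le\varepsilon e^{(v-s)/2},\qquad v\ge t .$$

We say that it starts at $t$ and has size $\varepsilon+\|f\|_\infty+\|f'\|_\infty$. To define a block it suffices to give $f$ on $[t,\infty)$.

**Lemma 2.4.** *For each $j\ge1$, let $\mathcal B_j$ be a family which contains, for every $t>0$, blocks of arbitrarily small size starting at $t$. Then there are blocks $(f_j,t_j,s_j,\varepsilon_j)\in\mathcal B_j$ with $t_j\to\infty$, integers $n_j\to\infty$, and one $F$ satisfying (1.1) with $\gamma=1$, such that*

$$n_j/\ell_{n_j}\sim e^{s_j}\varepsilon_j^{-2},\qquad\rho_{n_j}\le2\varepsilon_j,$$

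*and, a.s. for all large $j$,*

$$\widehat\gamma_{n_j}-1\ge f_j(t_j)-5A\varepsilon_j .$$

*If all blocks in the families satisfy $|f(v)|\le Ce^{-\alpha v}$ on $[0,\infty)$ with the same $C$, then $F\in\mathcal H_\alpha$.*

**Proof.** Let $w(v)=(\frac12-|v+\frac12|)_+$. The function $Tw$ vanishes on $[0,\infty)$. Its Fourier transform is a product of two nonzero analytic functions, so $Tw(-c)\ne0$ for some $c>0$.

Starting from $s_0=0$ and $\varepsilon_0=1$, put

$$t_j=s_{j-1}+c+2,\qquad\eta_j=\min(e^{-t_j^2},\varepsilon_{j-1}/4),$$

and choose a block in $\mathcal B_j$ which starts at $t_j$ and has size at most $\eta_j/(j+1)$. Then $\eta_{j+1}\le\eta_j/8$. Define $F$ by (2.2) with

$$B(v)=\sum_{j\ge1}\{f_j(v)+\eta_jw(v-t_j)\}.$$

This is allowed because $|B|+|B'|\le2\sum\eta_j<1/2$.

The terms of index less than $j$ vanish on $[s_{j-1},\infty)$. The sum of the terms of index greater than $j$ is a positive constant on $(-\infty,s_j]$, and is bounded everywhere by $2\eta_{j+1}\le\varepsilon_j$. In particular $|B(v)|\le|f_j(v)|+3e^{-v^2}$ on $[s_{j-1},s_j]$, which proves the last assertion.

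Let $n=n_j$ be the least integer $n\ge16$ with $\ell_ne^{s_j}/n\le\varepsilon_j^2$. Taking $u=ne^{-s_j}$ gives $\rho_n\le2\varepsilon_j$. Moreover $\sigma_n(ne^{-v})\sim\varepsilon_je^{(v-s_j)/2}$ uniformly in $v$. We use Lemma 2.3 with $q_0=q$ and $\Lambda=2$, so that $\Delta=0$.

For $v\ge t_j$ and large $j$, the definition of a block and (2.4) give

$$|TB(v)|\le(1+2N)\varepsilon_je^{(v-s_j)/2}\le A\sigma_n(ne^{-v}).$$

By (2.6) and (2.7), the inequality in (1.2) holds for $k_0\le u\le ne^{-t_j}$.

At $v_j=t_j-c=s_{j-1}+2$, on the other hand, $TB(v_j)=\eta_j(Tw(-c)+o(1))$, while $\sigma_n(ne^{-v_j})\le\varepsilon_j=o(\eta_j)$. So the inequality fails at $u=ne^{-v_j}$. Consequently

$$v_j\le\log(n/\widehat k_n)\le t_j+2e^{t_j}/n\le t_j+2\varepsilon_j^2 .$$

On this interval $B\ge f_j(t_j)-\varepsilon_j^2$. Since $\sigma_n(\widehat k_n)\le2\varepsilon_j$, (2.5) completes the proof. ∎

## §3. Strong Convergence of $\widehat\gamma_n$ at the Oracle Rate

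**Theorem 3.1.** *Let $K$ be a kernel and $\lambda\ge\lambda_0(K)$.*

(1) *Suppose that $K(1)\ne1$, that (1.1) holds, and that $\rho_n\le b_n\to0$. Then, a.s. for all large $n$,*

$$|\widehat\gamma_n-\gamma|\le C\,b_n\,r\Big(\log\frac{16nb_n^2}{\gamma^2\ell_n}\Big), \tag{3.1}$$

*where $C$ depends only on $K$ and $\lambda$.*

(2) *$K$ is reliable if and only if $K(1)\ne1$ and $r$ is bounded.*

**Proof.** (1) Define $l=l_n$ by $\gamma\sigma_n(l)=4b_n$. Then $l/\ell_n\to\infty$. Also $l\le n/16$, since $\rho_n\ge\gamma\sigma_n(n)$. Choose $u^*$ at which the expression defining $\rho_n$ is at most $2b_n$. Necessarily $u^*\ge4l$.

Apply Lemma 2.3 with $q_0(s)=\gamma s$. For $u\le l+1$ and large $n$ we have $eu\le u^*$, so

$$\Delta(\log(n/u)-1)\le2b_n\le\gamma\sigma_n(u).$$

Hence $|\widehat D_n(u)|\le2A\gamma\sigma_n(u)$ on $[k_0,l+1]$, and (2.7) gives

$$\widehat k_n>l_n . \tag{3.2}$$

So far we have not used $K(1)\ne1$.

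Put $s=\log(n/\widehat k_n)$, $s^*=\log(n/l)$ and $f(v)=\widehat H_n(ne^{-v})-\gamma$. On $[s,\infty)$ write $f=f_1+f_2$, where $f_2=f1_{[s^*,\infty)}$. By (2.5) at $u=l$, $|f_2(v)|\le8Ab_ne^{v-s^*}$, and so $|Tf_2(v)|\le8ANb_ne^{v-s^*}$. By (1.2), (2.3) and (2.7), $|Tf(v)|\le8\lambda b_ne^{(v-s^*)/2}$ on $[s,s^*)$. Thus

$$|Tf_1(v)|\le8(\lambda+AN)\,b_n\,e^{(v-s^*)/2},\qquad s\le v<s^* .$$

Lemma 2.1(1) now gives (3.1), because $f_1(s)=\widehat\gamma_n-\gamma$ and $s^*-s\le s^*$.

(2) Sufficiency follows from (1) with $b_n=\rho_n$. Suppose the condition fails. For each $j$ we shall find $x_j>0$ and a Lipschitz function $\varphi_j$ on $[0,\infty)$, vanishing on $[x_j,\infty)$, such that

$$\varphi_j(0)\ge j,\qquad|T\varphi_j(v)|\le e^{(v-x_j)/2}\quad(v\ge0).$$

If $K(1)=1$, then $\tau$ has no atom at zero. Take $\varphi_j(v)=j(1-v/x_j)_+$, with $x_j\le1$ so small that $j|\tau|([0,x_j])\le e^{-1/2}$.

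If $K(1)\ne1$ and $r$ is unbounded, there are $y\ge0$ and a smooth $g$ supported in $(y-1,y+2)$ with $|g|\le e^{-3/2}$ and $\int g\,dR\ge j$. Take $x_j=y+2$ and $\varphi_j(v)=\int g(v+x)R(dx)$, and use Lemma 2.1(2).

In either case, apply Lemma 2.4 to the blocks $f(v)=\varepsilon\varphi_j(v-t)$, $s=t+x_j$, with $\varepsilon>0$ arbitrary. It gives one $F$ for which $\limsup|\widehat\gamma_n-\gamma|/\rho_n=\infty$ a.s. ∎

**Corollary 3.1.** *Every nonnegative nonincreasing kernel is reliable.*

**Proof.** Here $K(1)<1$, and $\pi$ is a probability measure different from $\delta_0$. So $R=\sum_j\pi^{*j}$ is a renewal measure. Restarting the renewal process at its first point in $[y,\infty)$ gives $R([y,y+1))\le R([0,1])<\infty$. ∎

For example, $K(t)=2(1-t)$ gives $\widehat D_n(k)=-k^{-2}\sum_{i\le k}(k-2i)Z_i$. Apart from the centring of the weights, this is the contrast used in [9]. With the stopping rule (1.2), it needs no second order condition.

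We call a kernel *regular* if it is absolutely continuous apart from finitely many jumps. The next criterion is an analogue of Dahlquist's root condition for multistep methods [5].

**Corollary 3.2.** *If $K$ is reliable, then $\Psi$ has no zero with $\operatorname{Re}z>0$, and its zeros on the imaginary axis are simple. The converse holds if $K$ is regular and $\liminf|\Psi(z)|>0$ as $z\to\infty$ in $\operatorname{Re}z\ge0$.*

**Proof.** If $r$ is bounded, the Laplace transform of $R$ converges for $\operatorname{Re}z>0$, equals $1/\Psi$, and is $O(1+1/\operatorname{Re}z)$. This proves the first assertion.

In the converse, the hypothesis at infinity implies that $K(1)\ne1$ and that there are only finitely many imaginary zeros $z_1,\dots,z_p$. If a measure $\mu$ has an exponential moment and its transform $\widehat\mu$ vanishes at $z_i$, then $\widehat\mu(z)/(z-z_i)$ is the transform of the exponentially decaying function $-\int_{(x,\infty)}e^{z_i(x-y)}\mu(dy)$. It follows that

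$$\Psi(z)\prod_{i=1}^p\frac{z+1}{z-z_i}$$

is the transform of a measure $\nu$ to which Lemma 2.2 applies. By partial fractions,

$$R=\nu^{-1}*\Big(\delta_0+\sum_ic_ie^{z_ix}dx\Big)$$

for some constants $c_i$. The densities $e^{z_ix}$ are bounded, so $r$ is bounded. ∎

## §4. Rate of Strong Convergence in the Class $\mathcal H_\alpha$

Put

$$\omega=\sup\{\operatorname{Re}z:\ \operatorname{Re}z\ge0,\ \Psi(z)=0\}\in[0,\infty].$$

**Theorem 4.1.** *Let $K$ be a kernel, $\lambda\ge\lambda_0(K)$ and $\alpha>0$.*

(1) *If $\alpha<\omega$, there is $F\in\mathcal H_\alpha$ for which $\widehat\gamma_n$ converges a.s. to a constant different from $\gamma$.*

(2) *If $\alpha\ge\omega$, $K$ is regular and $K(1)\ne1$, then for every $F\in\mathcal H_\alpha$,*

$$\limsup_{n\to\infty}\frac{\log|\widehat\gamma_n-\gamma|}{\log n}\le-\frac{\alpha-\omega}{2\alpha+1}\quad\text{a.s.} \tag{4.1}$$

*If moreover $\omega>0$, equality holds a.s. for some $F\in\mathcal H_\alpha$.*

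**Proof.** (1) Let $\Psi(z)=0$ with $\operatorname{Re}z\ge\alpha$. Use (2.2) with $B(s)=\eta\operatorname{Re}e^{-z(s-\log3)}$ and a small $\eta>0$. Then $F\in\mathcal H_\alpha$ and $TH\equiv0$. Lemma 2.3 with $q_0=q$ and (2.7) show that $\widehat k_n=[n/3]$ eventually, and that $\widehat\gamma_n\to H(\log3)=1+\eta$.

(2) Fix $a>\omega$. We claim that $\Psi$ is bounded away from zero on $\operatorname{Re}z\ge a$. Otherwise $\Psi(x_k+iy_k)\to0$ for some $x_k\ge a$. Since $\Psi(z)\to1-K(1)\ne0$ uniformly as $\operatorname{Re}z\to\infty$, we may assume $x_k\to x<\infty$. By Montel's theorem, a subsequence of $\Psi(\cdot+iy_k)$ converges locally uniformly on the right half-plane. The limit vanishes at $x$, but not at points of large real part. Hurwitz's theorem then gives zeros of $\Psi$ with real parts tending to $x>\omega$, a contradiction.

Lemma 2.2 applied to $e^{-ax}\tau(dx)$ now gives $\int e^{-ax}|R|(dx)<\infty$, so $r(x)=O(e^{ax})$. Taking $b_n=C(\ell_n/n)^{\alpha/(2\alpha+1)}$ in (3.1), we obtain

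$$\widehat\gamma_n-\gamma=O\big((\ell_n/n)^{(\alpha-a)/(2\alpha+1)}\big)\quad\text{a.s.}$$

Letting $a\downarrow\omega$ proves (4.1).

Now let $\omega>0$. If some zero has real part $\alpha$, then $\alpha=\omega$, and the example in (1) gives equality. Otherwise choose zeros $z_j$ with $a_j=\operatorname{Re}z_j\in(0,\alpha)$ and $a_j\to\omega$. For $s>t+1$ put $\varepsilon=e^{-\alpha s}$ and $c=e^{-\alpha-1}/N$, and for $v\ge t$ define

$$\beta(v)=e^{a_j(s-t)}\operatorname{Re}e^{-z_j(v-t)},\qquad f(v)=c\,\varepsilon\,\beta(v)\min\{1,(s-v)_+\}.$$

We have $T\beta=0$. The difference $f-c\varepsilon\beta$ vanishes on $[t,s-1]$ and is bounded by $c\varepsilon e^\alpha$. By (2.4), $(f,t,s,\varepsilon)$ is a block. It satisfies $|f(v)|\le ce^{-\alpha v}$, and its size tends to zero as $s\to\infty$ because $a_j<\alpha$.

Let $\mathcal B_j$ consist of these blocks with $s$ so large that

$$f(t)=c\,\varepsilon e^{a_j(s-t)}\ge\varepsilon e^{(a_j-1/j)s}.$$

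Lemma 2.4 gives $F\in\mathcal H_\alpha$ with $\log n_j\sim(2\alpha+1)s_j$ and $\widehat\gamma_{n_j}-1\ge e^{-(\alpha-\omega+o(1))s_j}$ a.s. Hence equality holds in (4.1). ∎

When the second order term is an exact power, as in the comparison made in [13], only a real zero of $\Psi$ can do harm.

**Proposition 4.1.** *Suppose that $U(t)=Ct^\gamma(1+c_1t^{-\alpha}+o(t^{-\alpha}))$, where $c_1\ne0$ and $\Psi(\alpha)\ne0$. If $\lambda\ge\lambda_0(K)$, then $\widehat\gamma_n-\gamma=O((\ell_n/n)^{\alpha/(2\alpha+1)})$ a.s.*

**Proof.** In Lemma 2.3 take $q_0(s)=\gamma s+c_1e^{-\alpha s}$. Then

$$\Delta(s)=o(e^{-\alpha s}),\qquad TH_0(s)=-\frac{c_1\alpha}{1+\alpha}\Psi(\alpha)e^{-\alpha s}.$$

With $b_n$ as in the preceding proof, $(l_n/n)^\alpha\asymp\sigma_n(l_n)\asymp b_n$. By (2.6) and (2.7), the inequality in (1.2) eventually fails at $u=Ml_n$ if the constant $M$ is large. Together with (3.2), this gives $l_n<\widehat k_n<Ml_n$. The result follows from (2.5). ∎

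## §5. Agreement Between $\widehat P_{n,d}$ and $\widehat H_n$

The kernel $K_d$ is regular but not monotone, so Corollary 3.1 does not apply. For $1<d<e^2$ define

$$\omega(d)=\begin{cases}-\dfrac{\log(1-\log d)}{\log d},&1<d<e,\\[2mm] \infty,&d=e,\\[1mm] \text{the unique }x>0\text{ with }(1+x)(1-d^{-x})=x\log d,&e<d<e^2 .\end{cases}$$

**Theorem 5.1.** *Let $\widehat G_n=\widehat P_{n,d}$ in (1.2), with $\lambda\ge\lambda_0(K_d)$, and let $\alpha>0$.*

(1) *$\widehat\gamma_n-\gamma=O(\rho_n)$ a.s. for every $F$ satisfying (1.1) if and only if $d>e^2$.*

(2) *If $d=e^2$, then*

$$\limsup_{n\to\infty}\frac{|\widehat\gamma_n-\gamma|}{(\ell_n/n)^{\alpha/(2\alpha+1)}\log n}$$

*is a.s. finite for every $F\in\mathcal H_\alpha$, and a.s. positive for some $F\in\mathcal H_\alpha$.*

(3) *If $1<d<e^2$ and $\alpha\ge\omega(d)$, then (4.1) holds with $\omega=\omega(d)$ for every $F\in\mathcal H_\alpha$, with equality for some. If $1<d<e^2$ and $\alpha<\omega(d)$, then $\widehat\gamma_n$ is inconsistent for some $F\in\mathcal H_\alpha$.*

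**Proof.** Put $L=\log d$ and $m=L-1$. Then

$$L\Psi(z)=m+e^{-Lz}-\frac{1-e^{-Lz}}z,\qquad L\,Tf(v)=mf(v)+f(v+L)-\int_v^{v+L}f . \tag{5.1}$$

Note that $K_d(1)\ne1$ unless $d=e$.

*The case $d>e^2$.* With $w=Lz/2$,

$$\Psi(z)=\frac{1-e^{-Lz}}2\Big(\coth w-\frac1w+1-\frac2L\Big),\qquad \coth w-\frac1w=\sum_{j\ge1}\Big(\frac1{w-i\pi j}+\frac1{w+i\pi j}\Big).$$

Away from its poles, the series has nonnegative real part when $\operatorname{Re}w\ge0$. At the poles, (5.1) gives $\Psi=1$. Since $1-2/L>0$, the only zero of $\Psi$ in $\operatorname{Re}z\ge0$ is a simple zero at the origin. By (5.1), $\liminf|\Psi(z)|\ge(m-1)/L>0$ at infinity in this half-plane. Corollary 3.2 shows that $K_d$ is reliable.

*The case $d=e^2$.* Now

$$2Tf(v)=f(v)+f(v+2)-I(v),\qquad I(v)=\int_v^{v+2}f .$$

This is the error of the trapezoidal rule, so $T$ annihilates linear functions. Hence $\Psi'(0)=0$, and $K_d$ is not reliable by Corollary 3.2.

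We show that $r(x)=O(1+x)$. Let $y\ge0$, let $g$ be smooth and supported in $(y-1,y+2)$ with $|g|\le1$, and let $f$ be as in Lemma 2.1(2). The constants below do not depend on $y$ or $g$. On $[y-1,\infty)$ we have $|f|\le|R|([0,3])$. The function

$$V(v)=2\int_v^{v+2}f^2-I(v)^2=2\int_v^{v+2}\Big(f(x)-\frac{I(v)}2\Big)^2dx$$

has derivative $4\{f(v+2)-f(v)\}g(v)$, which vanishes for $v\le y-1$. So $V\le C$ everywhere. Comparing the means $I(v)/2$ and $I(v+1)/2$ on the common interval $[v+1,v+2]$ gives $|I(v+1)-I(v)|\le C$. Therefore

$$f(v)-f(v+4)=I(v)-I(v+2)+2g(v)-2g(v+2)$$

is uniformly bounded. Since $f$ vanishes beyond $y+2$, we get $|\int g\,dR|=|f(0)|\le C(1+y)$. Taking the supremum over $g$ proves the claim. The upper bound in (2) now follows from (3.1).

For the lower bound, take $s\ge2t$, $\varepsilon=e^{-\alpha s}$ and $f(v)=\varepsilon(s-v)_+/(2eN)$ for $v\ge t$. On $[t,\infty)$ the function $Tf$ vanishes outside $[s-2,s]$ and is bounded by $\varepsilon/e$, so this is a block. Moreover $|f(v)|\le e^{-\alpha v}/(2eN\alpha)$, and the size tends to zero as $s\to\infty$. Lemma 2.4 gives $F\in\mathcal H_\alpha$ and $c>0$ such that, a.s. for large $j$,

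$$\widehat\gamma_{n_j}-1\ge c\,s_je^{-\alpha s_j},\qquad n_j/\ell_{n_j}\sim e^{(2\alpha+1)s_j}.$$

This proves (2).

*The case $1<d<e^2$.* By Theorem 4.1 and Corollary 3.2, it remains to prove $\omega=\omega(d)$. The nonzero zeros of $\Psi$ are the nonzero solutions of

$$1-mz=(1+z)e^{-Lz}. \tag{5.2}$$

If $d=e$, this reads $e^z=1+z$. The entire function $e^z-1-z$ has order one and is not a polynomial times an exponential. By Hadamard's theorem it has infinitely many zeros. Along them $e^{\operatorname{Re}z}=|1+z|\to\infty$, so $\omega=\infty$.

Let $d\ne e$, so that $0<|m|<1$. Put

$$x_0=-\frac{\log|m|}L,\qquad p(x)=1-mx-(1+x)e^{-Lx}.$$

Then $p(0)=p'(0)=0$, $p''(x)=Le^{-Lx}(2-L-Lx)$ and $p'(\infty)=-m$. For $z=x+iy$,

$$|1-mz|^2-|(1+z)e^{-Lz}|^2=\{(1-mx)^2-(1+x)^2e^{-2Lx}\}+y^2(m^2-e^{-2Lx}). \tag{5.3}$$

This is positive whenever $x\ge x_0$ and $p(x)>0$.

If $d<e$, then $m<0$. The derivative $p'$ first increases from $0$ and then decreases to $-m>0$, so $p>0$ on $(0,\infty)$. By (5.3) there is no zero with $\operatorname{Re}z\ge x_0$. On the other hand, $L\Psi(z+2\pi ij/L)\to m+e^{-Lz}$ locally uniformly as $j\to\infty$, and the limit vanishes at $x_0$. Hurwitz's theorem gives $\omega=x_0=\omega(d)$.

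If $e<d<e^2$, then $m>0$. The function $p$ has exactly one positive zero, namely $\omega(d)$. It is positive before this zero and negative after it. Since

$$p(x_0)=1-m-2mx_0=\frac{2m}L\{\sinh(Lx_0)-Lx_0\}>0,$$

we can choose $x\in(x_0,\omega(d))$. The inequality $|1-mz|>|(1+z)e^{-Lz}|$ holds on $\operatorname{Re}z=x$ by (5.3). It also holds for large $|z|$ in $\operatorname{Re}z\ge x$, because $e^{-Lx}<m$. By Rouché's theorem, (5.2) has at most one solution in that half-plane. This solution is $\omega(d)$, and the proof is complete. ∎

The smallest reliable integer ratio is therefore $d=8$. For smaller ratios the loss can be large: $\omega(2)\approx1.70$, $\omega(3)\approx10.14$ and $\omega(4)\approx2.19$.

Consider finally $d=2$ and $\alpha=1$, the case singled out in [13]. Here $\Psi$ has no positive real zero, so by Proposition 4.1 the rule attains the rate $(\ell_n/n)^{1/3}$ whenever $U(t)=Ct^\gamma(1+c_1/t+o(1/t))$ with $c_1\ne0$. Yet there is a distribution with $U(t)=Ct^\gamma(1+O(1/t))$ for which, almost surely for large $n$, the two estimators pass the test (1.2) all the way up to $n/3$, and their common value there converges to a wrong limit.

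## References

[1] Boucheron, S. & Thomas, M., Tail index estimation, concentration and adaptivity, *Electron. J. Statist.*, **9**(2015), 2751–2792.

[2] Carpentier, A. & Kim, A. K. H., Adaptive and minimax optimal estimation of the tail coefficient, *Statist. Sinica*, **25**(2015), 1133–1144.

[3] Csörgő, M. & Révész, P., Strong approximations of the quantile process, *Ann. Statist.*, **6**(1978), 882–894.

[4] Csörgő, S., Deheuvels, P. & Mason, D., Kernel estimates of the tail index of a distribution, *Ann. Statist.*, **13**(1985), 1050–1077.

[5] Dahlquist, G., Convergence and stability in the numerical integration of ordinary differential equations, *Math. Scand.*, **4**(1956), 33–53.

[6] Danielsson, J., de Haan, L., Peng, L. & de Vries, C. G., Using a bootstrap method to choose the sample fraction in tail index estimation, *J. Multivariate Anal.*, **76**(2001), 226–248.

[7] Drees, H. & Kaufmann, E., Selecting the optimal sample fraction in univariate extreme value estimation, *Stochastic Process. Appl.*, **75**(1998), 149–172.

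[8] Gripenberg, G., Londen, S.-O. & Staffans, O., Volterra integral and functional equations, Cambridge University Press, 1990.

[9] Guillou, A. & Hall, P., A diagnostic for selecting the threshold in extreme value analysis, *J. R. Statist. Soc. B*, **63**(2001), 293–305.

[10] Hall, P. & Welsh, A. H., Best attainable rates of convergence for estimates of parameters of regular variation, *Ann. Statist.*, **12**(1984), 1079–1084.

[11] Hill, B. M., A simple general approach to inference about the tail of a distribution, *Ann. Statist.*, **3**(1975), 1163–1174.

[12] Lederer, J., Sabourin, A. & Taheri, M., Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees, arXiv:2505.22371, 2025.

[13] Pan, J., Some results on estimation of the tail index of a distribution, *Chin. Ann. of Math.*, **19B**(1998), 239–248.

[14] Segers, J., Abelian and Tauberian theorems on the bias of the Hill estimator, *Scand. J. Statist.*, **29**(2002), 461–483.
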